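# On the Fluid Aumann-Drèze Payoffs in Peer-Assisted Services: A Short Proof via Bernstein Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the formula of Cho and Yi for the limiting payoffs in a coalition of several content providers and many identical peers. We first observe that the formula is already *exact* in the finite game once each optimal cost function is replaced by a Bernstein polynomial. We then pass to the limit by the law of large numbers and integration by parts. No induction, differential equation or combinatorial resummation is needed. The providers' formula is proved for non-negative, non-increasing costs which converge pointwise after scaling. The peers' formula is proved when the limiting optimal costs are also absolutely continuous. The original proof uses this condition implicitly, and we show by example that it cannot be dropped. Convergence of the payoffs, which the original proof takes for granted, is part of our conclusion.

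## I. Introduction

In a *peer-assisted service*, users lend storage and bandwidth to a content provider, whose distribution cost falls as a result. Users take part only if they receive some of the saving, and coalition game theory offers a standard rule for dividing it, the Shapley value. Misra *et al.* [1] computed this value for a single provider in the *fluid limit*, where the number of peers tends to infinity. Cho and Yi [2, Theorem 1] (see also [3]) found the formula for any number of providers, and built their stability analysis on it.

However, their proof is much more involved than their formula. It is an induction on the number of providers. Each step turns efficiency and Myerson's fairness axiom [4] into a differential equation, which is solved by a lemma from [1]. The solution is then differentiated, a double integral is reduced, a sum over subsets is rearranged, and the result is integrated again. The argument also presupposes that the limiting payoffs exist and obey a differential form of the fairness axiom. We know of no other proof of the general statement.

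The shape of the formula is familiar from the diagonal formula of Aumann and Shapley [5] and from the theory of games with both large and infinitesimal players, see, *e.g.*, Hart [6] and Fogelman and Quinzii [7]. Cho and Yi themselves explain it informally, after their Corollary 2, by letting each provider be present with probability $u$. Among direct treatments, Assif *et al.* [8] compute the value for one large player, and for several when the worth is quadratic. Kiayias *et al.* [9] use random arrival times of the large players to define the value in a continuum model. Our proof relies on none of these results. It combines two classical ideas, Owen's integral form of the Shapley value [10] and Bernstein's probabilistic proof of the Weierstrass theorem [11].

The paper contributes the following:

1) We show that the payoffs of the *finite* game are given by the formula of [2], written for Bernstein polynomials. This is read off from the definition of the Shapley value, for any number of providers at once.

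2) We deduce the fluid formula (Theorem 1), including the existence of the limits, for non-negative, non-increasing costs with a pointwise scaling limit. Providers require nothing more. Peers require absolute continuity of the limiting optimal costs, which [2] also uses.

3) As a by-product, the instability result [2, Theorem 2] carries over to all sufficiently large finite systems when the limiting costs are continuous. We also give a counterexample to the assertion on peers in [2, Theorem 3].

Section II recalls the Shapley value, and Section III describes the game and states the theorem, whose entire proof is Appendix A. Sections IV and V contain the by-products, which play no part in that proof.

## II. Preliminaries

### A. Shapley Value and Aumann-Drèze Value

A game consists of a finite player set $N$ and a worth function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. Suppose that $N$ is partitioned into coalitions and that player $i$ belongs to the coalition $C$. The Aumann-Drèze (A-D) payoff [12] of $i$ is its Shapley value [13] in the game restricted to $C$:

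$$\varphi_i=\sum_{K\subseteq C\setminus\{i\}}\frac{|K|!\,(|C|-1-|K|)!}{|C|!}\,\big(v(K\cup\{i\})-v(K)\big).\tag{1}$$

For the *grand coalition* $C=N$, it is called the Shapley payoff.

### B. Integral Form of the Value

The coefficient in (1) is the beta integral $\int_0^1u^{|K|}(1-u)^{|C|-1-|K|}du$. Hence, as Owen [10] observed,

$$\varphi_i=\int_0^1\mathsf{E}\big[v(K_u\cup\{i\})-v(K_u)\big]\,du,\tag{2}$$

where the random set $K_u$ contains each player of $C\setminus\{i\}$ independently with probability $u$.

## III. Coalition Game in Peer-Assisted Services

### A. Worth Function

We use the model of [2]. The players are a fixed finite set $Z$ of providers and a set $H$ of $\eta$ identical peers. Provider $p$ incurs the cost $\Omega_p^\eta(y)$ when a fraction $y\in[0,1]$ of the peers assists it. We write $\widetilde\Omega_p^\eta:=\Omega_p^\eta/\eta$.

**Assumption 1** Each $\Omega_p^\eta$ is non-negative and non-increasing, and $\widetilde\Omega_p^\eta(y)$ has a finite limit $\widetilde\Omega_p(y)$ as $\eta\to\infty$ for every $y\in[0,1]$.

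All of this is assumed in [2]. The least scaled cost which a provider set $S$ can achieve with $j$ peers is

$$M_\eta^S(j):=\min\Big\{\sum_{i\in S}\widetilde\Omega_i^\eta(j_i/\eta)\ \Big|\ \sum_{i\in S}j_i\le j,\ \ j_i\in\{0,1,2,\dots\}\Big\}.\tag{3}$$

The worth of a set $K$ made up of the providers $S$ and any $j$ peers is the largest saving available to it:

$$v(K)=\eta\Big(\sum_{i\in S}\widetilde\Omega_i^\eta(0)-M_\eta^S(j)\Big).\tag{4}$$

Since the costs are non-increasing, this equals the maximum over peer partitions in [2, Eq. (3)]. The fluid counterpart of (3) is

$$M_\Omega^S(y):=\inf\Big\{\sum_{i\in S}\widetilde\Omega_i(y_i)\ \Big|\ \sum_{i\in S}y_i\le y,\ \ y_i\ge0\Big\}.\tag{5}$$

We call a feasible vector in (5) an *allocation* of $y$. Both (3) and (5) are non-increasing and vanish for $S=\emptyset$. Also, $M_\Omega^{\{p\}}=\widetilde\Omega_p$.

### B. Fluid Aumann-Drèze Value

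Fix $x\in(0,1]$ and a nonempty set $\bar Z\subseteq Z$. Consider a coalition $C=\bar Z\cup\bar H$ with $k:=|\bar Z|$ providers and $m:=|\bar H|=\lfloor x\eta\rfloor$ peers, and let $\varphi_i^\eta$ be the A-D payoff of $i\in C$. A coalition without providers or without peers needs no discussion, since its members' payoffs and the corresponding formulas below are all zero. Appendix A proves the following.

**Theorem 1 (Fluid A-D Payoff, Cho and Yi [2])** Let Assumption 1 hold. For every provider $p\in\bar Z$,

$$\lim_{\eta\to\infty}\frac{\varphi_p^\eta}{\eta}=\widetilde\Omega_p(0)-\sum_{S\subseteq\bar Z\setminus\{p\}}\int_0^1u^{|S|}(1-u)^{k-1-|S|}\Big(M_\Omega^{S\cup\{p\}}(ux)-M_\Omega^S(ux)\Big)du.\tag{6}$$

If $M_\Omega^S$ is absolutely continuous on $[0,x]$ for all $S\subseteq\bar Z$, then for every peer $n\in\bar H$,

$$\lim_{\eta\to\infty}\varphi_n^\eta=-\sum_{S\subseteq\bar Z}\int_0^1u^{|S|}(1-u)^{k-|S|}\,\frac{dM_\Omega^S}{dx}(ux)\,du.\tag{7}$$

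The hypothesis for (7) does not narrow the original theorem. Although [2] names no regularity condition, its formula contains the derivative of $M_\Omega^S$. The last step of its proof recovers $M_\Omega^S$ by integrating that derivative, which is valid precisely for absolutely continuous functions. Example 1 shows that (7) can fail otherwise.

In particular, the hypothesis holds when each $M_\Omega^S$ is differentiable on $[0,x]$. Indeed, a monotone function has an integrable derivative, and an everywhere differentiable function with an integrable derivative is an indefinite integral of it [14, Theorem 7.21]. By inequality (12) below, the hypothesis also holds when all $\widetilde\Omega_p$ are Lipschitz, so $M_\Omega^S$ may have corners.

The idea of the proof is visible in (2). The providers in $K_u$ produce the weights in (6) and (7). The number of peers in $K_u$ is binomial, and averaging the cost over it produces a Bernstein polynomial. A provider's contribution is a difference of two such polynomials, and a peer's contribution is the derivative of one.

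## IV. Instability of the Grand Coalition in Finite Systems

Because Theorem 1 establishes convergence, a strict inequality between fluid payoffs persists in large finite games. We illustrate this with [2, Theorem 2].

A payoff vector is in the *core* if it distributes exactly $v(N)$ and gives every $K\subseteq N$ at least $v(K)$. Following [2], provider $p$ is *noncontributing* if $M_\Omega^Z(1)-M_\Omega^{Z\setminus\{p\}}(1)=\widetilde\Omega_p(0)$. Appendix B proves the following.

**Corollary 1 (Shapley Payoff Outside the Core)** Let Assumption 1 hold with continuous limiting costs. If some provider $p$ is noncontributing and $\widetilde\Omega_p$ is not constant, then the Shapley payoff of $(Z\cup H,v)$ lies outside the core for all sufficiently large $\eta$.

## V. Two Examples on the Peer Payoff

**Example 1 (Singular Cost)** Take one provider, $x=1$ and $\widetilde\Omega_p^\eta=2-c$, where $c$ is the Cantor function. Since $c'=0$ almost everywhere, the right side of (7) is $0$. On the other hand, the exact formula (10) and the limit in (13) below require no more than continuity. They give $\varphi_n^\eta\to c(1)-\int_0^1c(u)\,du=1/2$. Thus continuity and almost-everywhere differentiability do not suffice for (7).

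**Example 2 (A Second Provider May Hurt the Peers)** Take $x=1$, $\widetilde\Omega_p^\eta(y)=2-y^3$ and $\widetilde\Omega_q^\eta(y)=2-y$, so that $M_\Omega^{\{p,q\}}(y)=4-y$ on $[0,1]$. By (7), a peer working with $p$ alone receives $\int_0^13u^3du=3/4$ in the limit. With both providers, it receives

$$\int_0^1\big(u^2+u(1-u)(3u^2+1)\big)\,du=\frac13+\frac3{20}+\frac16=\frac{13}{20}<\frac34.$$

Hence the second assertion of [2, Theorem 3], that peers always gain when further providers join a single-provider coalition, does not hold as stated. Theorem 1 does not depend on that assertion.

## VI. Concluding Remarks

The fluid payoff formula of Cho and Yi is the limit of an identity which holds in every finite system. Working from that identity removes the induction and the differential equation, and proves convergence along the way. It also shows why only the peers' formula needs regularity: absolute continuity serves to undo an integration by parts in the last line of the proof.

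## References

[1] V. Misra, S. Ioannidis, A. Chaintreau, and L. Massoulié, "Incentivizing peer-assisted services: A fluid Shapley value approach," in *Proc. ACM Sigmetrics*, Jun. 2010.

[2] J. Cho and Y. Yi, "On the Shapley-like payoff mechanisms in peer-assisted services with multiple content providers," arXiv:1012.2332, 2010.

[3] J. Cho and Y. Yi, "On the payoff mechanisms in peer-assisted services with multiple content providers: Rationality and fairness," arXiv:1104.0458, 2011.

[4] R. Myerson, "Graphs and cooperation in games," *Mathematics of Operations Research*, vol. 2, pp. 225–229, 1977.

[5] R. Aumann and L. Shapley, *Values of Non-Atomic Games*. Princeton University Press, 1974.

[6] S. Hart, "Values of mixed games," *International Journal of Game Theory*, vol. 2, pp. 69–85, 1973.

[7] F. Fogelman and M. Quinzii, "Asymptotic value of mixed games," *Mathematics of Operations Research*, vol. 5, pp. 86–93, 1980.

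[8] M. Assif P K, W. Kennedy, and I. Saniee, "Fair allocation in crowd-sourced systems," arXiv:2305.12756, 2023.

[9] A. Kiayias, E. Koutsoupias, E. Markakis, and P. Tsamopoulos, "Pool formation in oceanic games: Shapley value and proportional sharing," arXiv:2505.04422, 2025.

[10] G. Owen, "Multilinear extensions of games," *Management Science*, vol. 18, no. 5, pp. 64–79, 1972.

[11] S. Bernstein, "Démonstration du théorème de Weierstrass fondée sur le calcul des probabilités," *Communications of the Kharkov Mathematical Society*, vol. 13, pp. 1–2, 1912.

[12] R. Aumann and J. Drèze, "Cooperative games with coalition structures," *International Journal of Game Theory*, vol. 3, pp. 217–237, 1974.

[13] L. Shapley, "A value for $n$-person games," in *Contributions to the Theory of Games II*. Princeton University Press, 1953.

[14] W. Rudin, *Real and Complex Analysis*, 3rd ed. McGraw-Hill, 1987.

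## Appendix

### A. Proof of Theorem 1

Neither the game on $C$ nor the formulas involve costs at arguments beyond $x$. We therefore redefine every cost function to keep its value at $x$ on all of $[x,\infty)$. Then (5) is defined for all $y\ge0$.

**Step 1: The exact formula.** Let $b_{m,j}(u):=\binom mj u^j(1-u)^{m-j}$. The Bernstein polynomial of $M_\eta^S$ and its derivative are

$$B_\eta^S(u):=\sum_{j=0}^m b_{m,j}(u)\,M_\eta^S(j),\qquad (B_\eta^S)'(u)=m\sum_{j=0}^{m-1}b_{m-1,j}(u)\big(M_\eta^S(j+1)-M_\eta^S(j)\big).\tag{8}$$

Apply (2) to a provider $p$. The set $K_u$ consists of the providers $S$ and $j$ peers with probability $u^{|S|}(1-u)^{k-1-|S|}\,b_{m,j}(u)$. By (4), $p$ then adds $\eta\big(\widetilde\Omega_p^\eta(0)-M_\eta^{S\cup\{p\}}(j)+M_\eta^S(j)\big)$ to its worth. Hence

$$\frac{\varphi_p^\eta}{\eta}=\widetilde\Omega_p^\eta(0)-\sum_{S\subseteq\bar Z\setminus\{p\}}\int_0^1u^{|S|}(1-u)^{k-1-|S|}\Big(B_\eta^{S\cup\{p\}}(u)-B_\eta^S(u)\Big)du.\tag{9}$$

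For a peer $n$, the probability is $u^{|S|}(1-u)^{k-|S|}\,b_{m-1,j}(u)$ and the added worth is $-\eta\big(M_\eta^S(j+1)-M_\eta^S(j)\big)$. Hence

$$\varphi_n^\eta=-\frac\eta m\sum_{S\subseteq\bar Z}\int_0^1u^{|S|}(1-u)^{k-|S|}\,(B_\eta^S)'(u)\,du.\tag{10}$$

**Step 2: Convergence of the polynomials.** The values of $M_\eta^S$ and $B_\eta^S$ lie between $0$ and $\sum_{i\in S}\widetilde\Omega_i^\eta(0)$, so they are bounded uniformly in $\eta$. We claim that, for $u\in[0,1]$,

$$B_\eta^S(u)\to M_\Omega^S(ux)\quad\text{whenever } M_\Omega^S \text{ is continuous at } y:=ux.\tag{11}$$

For $u=0$ this is immediate from Assumption 1. For $u>0$, toss a coin with heads probability $u$ indefinitely, and let $J$ count the heads among the first $m$ tosses. Then $B_\eta^S(u)=\mathsf{E}\,M_\eta^S(J)$, and $J/\eta\to y$ almost surely by the law of large numbers. Fix such an outcome and $\delta\in(0,y)$. We use twice the fact that rounding shares upward never raises the cost.

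- Fix an allocation $(y_i)$ of $y-\delta$. For large $\eta$, the integers $\lceil\eta y_i\rceil$ sum to at most $J$, so $M_\eta^S(J)\le\sum_i\widetilde\Omega_i^\eta(y_i)\to\sum_i\widetilde\Omega_i(y_i)$. Taking the infimum over allocations gives $\limsup M_\eta^S(J)\le M_\Omega^S(y-\delta)$.

- Take $(j_i)$ attaining $M_\eta^S(J)$, and round each $j_i/\eta$ up to a multiple $z_i$ of $\delta/(2k)$. For large $\eta$, $(z_i)$ is an allocation of $y+\delta$. The $z_i$ thus lie in a fixed finite set, on which pointwise convergence is uniform. Therefore $M_\eta^S(J)\ge\sum_i\widetilde\Omega_i^\eta(z_i)\ge M_\Omega^S(y+\delta)-o(1)$.

Letting $\delta\to0$ shows that $M_\eta^S(J)\to M_\Omega^S(y)$ almost surely. Bounded convergence gives (11).

**Step 3: The limit.** A monotone function has at most countably many discontinuities, so (11) holds for almost every $u$. Bounded convergence turns (9) into (6).

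Under the hypothesis for (7), each $\widetilde\Omega_i=M_\Omega^{\{i\}}$ is continuous on $[0,x]$ and constant afterwards. Let $\omega_i$ be its modulus of continuity. Multiplying an allocation of $y+\delta$ by $y/(y+\delta)$ gives an allocation of $y$ and lowers each share by at most $\delta$. Thus

$$0\le M_\Omega^S(y)-M_\Omega^S(y+\delta)\le\sum_{i\in S}\omega_i(\delta)\qquad(y\ge0,\ \delta>0).\tag{12}$$

So $M_\Omega^S$ is continuous everywhere, and (11) holds for all $u\in[0,1]$, including the endpoints. Put $w(u):=u^{|S|}(1-u)^{k-|S|}$. Integrating by parts, passing to the limit, and integrating back, we obtain

$$\begin{aligned}\int_0^1w\,(B_\eta^S)'\,du&=\Big[w\,B_\eta^S\Big]_0^1-\int_0^1w'\,B_\eta^S\,du\\&\longrightarrow\Big[w(u)M_\Omega^S(ux)\Big]_0^1-\int_0^1w'(u)\,M_\Omega^S(ux)\,du=x\int_0^1w(u)\,\frac{dM_\Omega^S}{dx}(ux)\,du,\end{aligned}\tag{13}$$

where the last equality uses absolute continuity. Since $\eta/m\to1/x$, this turns (10) into (7). ∎

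### B. Proof of Corollary 1

We follow the comparison in [2, Appendix C], with $\bar Z=Z$ and $x=1$. A payoff vector in the core gives $p$ at most $v(N)-v(N\setminus\{p\})$. Inequality (12) needs only continuous costs, so (11) applies at $u=1$, where $B_\eta^S(1)=M_\eta^S(\eta)$. Since $p$ is noncontributing,

$$\frac{v(N)-v(N\setminus\{p\})}{\eta}\to\widetilde\Omega_p(0)-M_\Omega^Z(1)+M_\Omega^{Z\setminus\{p\}}(1)=0.$$

The weights in (6) sum to $1$ for each $u$, so

$$\frac{\varphi_p^\eta}{\eta}\to\sum_{S\subseteq Z\setminus\{p\}}\int_0^1u^{|S|}(1-u)^{k-1-|S|}\Big(\widetilde\Omega_p(0)+M_\Omega^S(u)-M_\Omega^{S\cup\{p\}}(u)\Big)du.$$

Every term is non-negative, because an allocation may give $p$ no peers. The term $S=\emptyset$ is positive, because $\widetilde\Omega_p$ is continuous, non-increasing and not constant. Hence $\varphi_p^\eta>v(N)-v(N\setminus\{p\})$ for all large $\eta$. ∎
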